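# Short proofs of the Tinh–Kim theorems on convex vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a closed convex cone $C$. Tinh and Kim showed that a $C^2$ vector function on an open convex subset of $\mathbb R^n$ is convex exactly when its second derivative is $C$-definite. We obtain both implications from one calculus identity, without monotone operators, separation or the scalar Hessian test. We also give short proofs of their other theorems. In particular, if $C$ is pointed, a closed convex vector function is continuous relative to each locally simplicial subset of its domain, and it has an efficient solution whenever it has no nonzero recession direction. Neither of these two proofs requires $C$ to have interior points.

*Key words and phrases.* Convex vector function, second order characterization, closed epigraph, recession map, efficient solution.

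## 1. Introduction

Tinh and Kim [12] carried several basic facts about convex functions over to functions whose values are ordered by a cone. The result they announce first, which we take as their main theorem, is the second order characterization [12, Theorem 4.9]. They give comparable weight to a continuity theorem [12, Theorem 3.6] and an existence theorem [12, Theorem 6.2]. This note simplifies the proofs of all three without adding any hypothesis.

In [12] the second order characterization passes through two theorems on monotonicity. These rest on scalarization, a quoted criterion for directional derivatives, and a vector mean value theorem. The characterization also appears, for proper cones, in [2, Exercise 3.59], and nonsmooth versions are studied in [3]. The simplest earlier proof known to us uses separation to reduce to scalar functions (see [6, Proposition 14]) and then applies the scalar Hessian test [11, Theorem 4.5]. Our proof needs neither step. It reads both implications off identity (4.1), and the scalar test becomes a special case. The identity itself is classical: it is a form of the Genocchi–Hermite formula for a second divided difference [4], or of the Green function representation of the Jensen gap (see [9, Section 4.2]). Since the scalarization proof is already short, the saving over it lies mainly in the prerequisites.

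The saving in length is greater for the other two theorems, where the cone is closed and pointed and the function is closed and convex. The scalar model for continuity is [11, Theorem 10.2]; see also [5]. The proof in [12] uses a triangulation, an interior point of the polar cone, two compactness lemmas, a case distinction and normality of the cone. We use barycentric coordinates and one convergent subsequence. For existence, [12] uses a theory of vector suprema, several properties of recession maps and Zorn's lemma. We show that one section of the epigraph is compact and minimize a linear functional on it. Compact sections, recession cones and strictly positive functionals are familiar tools in existence theory; see [1, 7, 8].

Another route to these two theorems starts from Pennanen's result that scalarizations by relative interior points of the polar cone are closed ([10, Corollary 7.4], as used in [6, Section 3.5]). We therefore do not claim the removal of the hypothesis $\operatorname{int}C\ne\emptyset$ as new. That route needs both Pennanen's result and the scalar theorems, whereas ours needs neither.

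Section 2 fixes notation and proves two standard lemmas, which are used only in Sections 5 and 6. Continuity is treated in Section 3 and the characterizations in Section 4. Section 5 gives the one fact about recession maps needed for the existence results of Section 6. No result of [12] is used.

## 2. Preliminaries

Throughout, $C\subset\mathbb R^m$ is a convex cone containing $0$. It is *pointed* if $C\cap(-C)=\{0\}$. We write $a\preceq b$ for $b-a\in C$ and $a\ll b$ for $b-a\in\operatorname{int}C$. For $A\subset\mathbb R^m$, the set $\operatorname{Min}A$ consists of those $a\in A$ for which $z\in A$ and $z\preceq a$ imply $a\preceq z$.

Let $D\subset\mathbb R^n$ be nonempty. A function $f:D\to\mathbb R^m$ is *convex*, or *closed*, when
$$\operatorname{epi}f=\{(x,z)\in D\times\mathbb R^m: f(x)\preceq z\}$$
has the corresponding property in $\mathbb R^n\times\mathbb R^m$. For convex $D$, convexity of $f$ thus means that the gap
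$$J(x,v,\lambda):=(1-\lambda)f(x)+\lambda f(x+v)-f(x+\lambda v)$$
lies in $C$ whenever $x,x+v\in D$ and $0<\lambda<1$. *Strict convexity* means that it lies in $\operatorname{int}C$ whenever, in addition, $v\neq0$.

The *recession cone* of a nonempty convex set $A$ is
$$A_\infty=\{d: a+td\in A\text{ for all }a\in A,\ t\ge0\}.$$
If $A$ is closed, then $A_\infty$ is an intersection of closed sets and so is closed.

**Lemma 2.1.** *Let $A$ be closed and convex. If $a_k\in A$, $0<t_k\to0$ and $t_ka_k\to d$, then $d\in A_\infty$.*

*Proof.* For $a\in A$ and $t\ge0$, the points $(1-tt_k)a+tt_ka_k$ eventually lie in $A$, and they converge to $a+td$. □

**Lemma 2.2.** *If $C$ is closed and pointed, there is a linear functional $\xi$ with $\xi(c)\ge\|c\|$ for all $c\in C$.*

*Proof.* We may assume $C\ne\{0\}$. The convex hull $B$ of the unit vectors of $C$ is compact. It misses $0$, since a vanishing convex combination of such vectors would put one of them in $-C$. The point $p\in B$ nearest to $0$ satisfies $\langle p,b\rangle\ge\|p\|^2>0$ for all $b\in B$. Take $\xi=\langle p,\cdot\rangle/\|p\|^2$. □

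## 3. Continuity

Let $x\in S\subset D$. The function $f$ is *upper semicontinuous relative to $S$ at $x$* if, for each neighborhood $W$ of $f(x)$, we have $f(y)\in W-C$ for all $y\in S$ near $x$.

**Proposition 3.1.** *Let $C$ be closed and pointed. If $f$ is closed, and is upper semicontinuous relative to $S$ at $x$, then it is continuous relative to $S$ at $x$.*

*Proof.* Let $x_k\to x$ in $S$. By upper semicontinuity, the distance from $f(x_k)$ to $f(x)-C$ tends to $0$. So we can write
$$f(x_k)=z_k-c_k,\qquad z_k\to f(x),\quad c_k\in C.$$
Suppose $c_k\not\to0$. Along a subsequence, $\|c_k\|\ge\varepsilon>0$ and the shortened vectors $d_k=\varepsilon c_k/\|c_k\|$ converge to some $d\in C\setminus\{0\}$. Since $c_k-d_k\in C$, we have $(x_k,z_k-d_k)\in\operatorname{epi}f$. Closedness gives $f(x)\preceq f(x)-d$. Hence $d\in-C$, contrary to pointedness. □

A set $S$ is *locally simplicial* if, near each of its points, it coincides with a finite union of simplices contained in $S$.

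**Theorem 3.2** (cf. [12, Theorem 3.6]). *Let $f:D\to\mathbb R^m$ be convex and let $S\subset D$ be locally simplicial. Then $f$ is upper semicontinuous relative to $S$. If also $C$ is closed and pointed and $f$ is closed, then $f$ is continuous relative to $S$.*

*Proof.* Fix $x\in S$. Among the finitely many simplices describing $S$ near $x$, those that miss $x$ also miss a neighborhood of it. So it suffices to consider one simplex $T\subset S$ containing $x$. Let $v_i$ be its vertices and $\alpha_i(\cdot)$ its barycentric coordinates.

Fix $t\in(0,1)$. For $y\in T$ near $x$, all the numbers
$$\mu_i=\alpha_i(y)-(1-t)\alpha_i(x)$$
are nonnegative. This is clear if $\alpha_i(x)=0$, and otherwise $\mu_i\to t\alpha_i(x)>0$ as $y\to x$. Since $\sum\mu_i=t$ and $y=(1-t)x+\sum\mu_iv_i$, convexity gives
$$f(y)\preceq f(x)+\sum_i\mu_i\big(f(v_i)-f(x)\big).$$
The last sum has norm at most $t\max_i\|f(v_i)-f(x)\|$. As $t$ can be arbitrarily small, the first assertion holds. Proposition 3.1 gives the second. □

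## 4. Characterizations

Following [12], call a field $\mathcal F$ of bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ on $D$ *$C$-definite* if $\mathcal F(x)(v,v)\in C$ for all $x\in D$ and $v\in\mathbb R^n$.

**Theorem 4.1** ([12, Theorem 4.9]). *Let $C$ be closed, let $D$ be open and convex, and let $f:D\to\mathbb R^m$ be twice continuously differentiable. Then $f$ is convex if and only if $D^2f$ is $C$-definite.*

*Proof.* Let $x,x+v\in D$, $0<\lambda<1$ and $g(t)=f(x+tv)$. Then $J(x,v,\lambda)=\lambda[g(1)-g(0)]-[g(\lambda)-g(0)]$, so the fundamental theorem of calculus gives
$$J(x,v,\lambda)=\lambda\int_0^1\big(g'(t)-g'(\lambda t)\big)\,dt=\lambda\int_0^1\!\!\int_{\lambda t}^{t}D^2f(x+sv)(v,v)\,ds\,dt.\tag{4.1}$$

If $D^2f$ is $C$-definite, the right side is a limit of Riemann sums belonging to $C$. It therefore belongs to $C$, and $f$ is convex.

Conversely, let $f$ be convex, $x\in D$ and $v\in\mathbb R^n$. For small $\varepsilon>0$ the vector $8\varepsilon^{-2}J(x,\varepsilon v,\tfrac12)$ belongs to $C$. By (4.1) it equals
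$$4\int_0^1\!\!\int_{t/2}^{t}D^2f(x+s\varepsilon v)(v,v)\,ds\,dt,$$
which tends to $D^2f(x)(v,v)$ as $\varepsilon\downarrow0$. Hence $D^2f(x)(v,v)\in C$. □

**Example 4.2.** Let $C=\{z\in\mathbb R^3:z_3\ge(z_1^2+z_2^2)^{1/2}\}$ and $f(x)=(x_1^2-x_2^2,\,2x_1x_2,\,x_1^2+x_2^2)$ on $\mathbb R^2$. Then $D^2f(x)(v,v)=2f(v)\in C$. So $f$ is convex, although two of its components are not.

Theorem 4.1 no longer depends on the two monotonicity theorems of [12]. They are of independent interest, so we prove them as well.

**Theorem 4.3** ([12, Theorem 4.8]). *Let $C$ be closed, let $D$ be open and convex, and let $F:D\to\mathcal L(\mathbb R^n,\mathbb R^m)$ be continuously differentiable. Then $(F(y)-F(x))(y-x)\in C$ for all $x,y\in D$ if and only if $DF$ is $C$-definite.*

*Proof.* For $x,x+v\in D$ we have
$$(F(x+v)-F(x))(v)=\int_0^1DF(x+sv)(v,v)\,ds.$$
If $DF$ is $C$-definite, the integral lies in $C$. For the converse, take any $v$, apply the identity to $\varepsilon v$, divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. □

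Write $f'(x;v)=\lim_{t\downarrow0}(f(x+tv)-f(x))/t$, and let $C'$ be the set of linear functionals that are nonnegative on $C$. The next proof uses the separation theorem [11, Section 11] in the following form. If $C$ is closed, then $z\in C$ exactly when $\eta(z)\ge0$ for all $\eta\in C'\setminus\{0\}$. If also $\operatorname{int}C\neq\emptyset$, then $z\in\operatorname{int}C$ exactly when all these inequalities are strict.

**Theorem 4.4** (cf. [12, Theorem 4.4]). *Let $C$ be closed and $D$ convex, and suppose that $f'(x;y-x)$ exists in $\mathbb R^m$ for all $x,y\in D$. Then $f$ is convex if and only if*
$$f'(x;y-x)+f'(y;x-y)\preceq0\quad\text{for all distinct }x,y\in D.\tag{4.2}$$
*If $\operatorname{int}C\ne\emptyset$, then $f$ is strictly convex if and only if (4.2) holds with $\ll$.*

*Proof.* Let $f$ be convex and put $z=(x+y)/2$. For $0<t\le\frac12$,
$$\frac{f(x+t(y-x))-f(x)}{t}\preceq2\big(f(z)-f(x)\big).$$
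Let $t\downarrow0$ and add the same inequality with $x$ and $y$ exchanged. The left side of (4.2) is then $\preceq-4J(x,y-x,\frac12)$. This proves necessity in both cases, since $C+\operatorname{int}C\subset\operatorname{int}C$.

Conversely, assume (4.2). Fix distinct $x,x+v\in D$, $\lambda\in(0,1)$ and $\eta\in C'\setminus\{0\}$. The function $g(r)=\eta(f(x+rv))$ has finite one-sided derivatives on $[0,1]$, so it is continuous. By (4.2), $g'_+(s)\le g'_-(t)$ whenever $s<t$.

Let $a$ and $b$ be the slopes of the chords of $g$ over $[0,\lambda]$ and $[\lambda,1]$. The function $g(r)-ar$ has equal values at $0$ and $\lambda$, so it attains its minimum over $[0,\lambda]$ at some $s<\lambda$. Likewise $g(r)-br$ attains its minimum over $[\lambda,1]$ at some $t>\lambda$. Therefore
$$a\le g'_+(s)\le g'_-(t)\le b,$$
and $\eta(J(x,v,\lambda))=\lambda(1-\lambda)(b-a)\ge0$. In the strict case $g'_+(s)<g'_-(t)$, so this number is positive. Separation finishes both cases. □

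The lower semicontinuity assumed in [12, Theorem 4.4] was not needed.

## 5. Recession maps

In this section and the next, $C$ is closed and pointed, $f:D\to\mathbb R^m$ is closed and convex, and $\xi$ is the functional of Lemma 2.2. The recession map and the recession cone of $f$ are defined in [12] by
$$S_u=\{w:(u,w)\in(\operatorname{epi}f)_\infty\},\qquad f_\infty(u)=\operatorname{Min}S_u,$$
$$\operatorname{Rec}(f)=\{u:f_\infty(u)\cap(-C)\ne\emptyset\}.$$
We need only know that "Min" can be ignored in the definition of $\operatorname{Rec}(f)$.

**Proposition 5.1.** *If $(u,w)\in(\operatorname{epi}f)_\infty$ for some $w\preceq0$, then $u\in\operatorname{Rec}(f)$.*

*Proof.* The set $W=S_u\cap(-C)$ is nonempty and closed. Fix $x\in D$. Each $w\in W$ satisfies $(x+u,f(x)+w)\in\operatorname{epi}f$. Hence $x+u\in D$ and
$$\|w\|\le\xi(-w)\le\xi\big(f(x)-f(x+u)\big).$$
So $W$ is compact, and $\xi$ has a minimizer $w^*$ on it. If $w\in S_u$ and $w\preceq w^*$, then $w\in W$ and $\|w^*-w\|\le\xi(w^*-w)\le0$. Thus $w^*\in f_\infty(u)\cap(-C)$. □

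## 6. Applications

Let $E\subset\mathbb R^n$. An *efficient solution* of the problem
$$\operatorname{Min}f(x)\quad\text{subject to }x\in D\cap E\tag{P}$$
is a point $x^*\in D\cap E$ with $f(x^*)\in\operatorname{Min}f(D\cap E)$. The following theorem contains [12, Corollary 6.4], and its case $E=\mathbb R^n$ contains [12, Theorem 6.2].

**Theorem 6.1.** *Let $C$ be closed and pointed, let $f$ and $E$ be closed and convex, and let $x_0\in D\cap E$. If $\operatorname{Rec}(f)\cap E_\infty$ contains no nonzero vector, then (P) has an efficient solution $x^*$ with $f(x^*)\preceq f(x_0)$.*

*Proof.* The set
$$K=\{(x,z)\in\operatorname{epi}f:\ x\in E,\ z\preceq f(x_0)\}$$
is nonempty and closed. Suppose it is unbounded. Choose $(x_k,z_k)\in K$ such that $t_k=\|(x_k,z_k)\|^{-1}\to0$ and $t_k(x_k,z_k)$ tends to a unit vector $(u,w)$. Lemma 2.1 gives $(u,w)\in(\operatorname{epi}f)_\infty$ and $u\in E_\infty$. Moreover,
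$$-w=\lim t_k\big(f(x_0)-z_k\big)\in C.$$
By Proposition 5.1 and the hypothesis, $u=0$. Then $(x_0,f(x_0)+w)\in\operatorname{epi}f$, so $w\in C$. Pointedness gives $w=0$, a contradiction.

Thus $K$ is compact. Let $(x^*,z^*)$ minimize $\xi(z)$ on $K$, so that $f(x^*)\preceq z^*\preceq f(x_0)$. If $x\in D\cap E$ and $f(x)\preceq f(x^*)$, then $(x,f(x))\in K$ and
$$\|z^*-f(x)\|\le\xi\big(z^*-f(x)\big)\le0.$$
Hence $f(x^*)\preceq z^*=f(x)$, and $x^*$ is efficient. □

**Corollary 6.2** (cf. [12, Corollary 6.5]). *Let $C$ and $f$ be as in Theorem 6.1. For each $i$ in an arbitrary index set, let $f_i:D_i\subset\mathbb R^n\to\mathbb R^{m_i}$ be closed and convex with respect to a closed pointed convex cone $C_i$. Put*
$$E=\{x: x\in D_i\text{ and }f_i(x)\in-C_i\text{ for all }i\}.$$
*If $D\cap E\ne\emptyset$ and $\operatorname{Rec}(f)\cap\bigcap_i\operatorname{Rec}(f_i)=\{0\}$, then (P) has an efficient solution.*

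*Proof.* The set $E=\bigcap_i\{x:(x,0)\in\operatorname{epi}f_i\}$ is closed and convex. If $x\in E$ and $u\in E_\infty$, then $(x+ku,0)\in\operatorname{epi}f_i$ for every $i$ and every $k\ge1$. Lemma 2.1 with $t_k=1/k$ gives $(u,0)\in(\operatorname{epi}f_i)_\infty$, so $u\in\operatorname{Rec}(f_i)$ by Proposition 5.1. Theorem 6.1 therefore applies. □

**Example 6.3.** Order $\mathbb R^3$ by $C=\mathbb R_+^2\times\{0\}$, which has empty interior. The function $f(x)=(x_1^2,(x_1-1)^2,x_2)$ on $\mathbb R^2$ is closed and convex. If $u\in\operatorname{Rec}(f)$, then $f(u)\preceq f(0)$, which forces $u=0$. So Theorem 6.1 applies with $E=\mathbb R^2$. The efficient solutions form the strip $[0,1]\times\mathbb R$.
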